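# CRYPTOGRAPHIC HARDNESS OF PREDICTING HOMOMORPHISMS OF FREE MONOIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An observer sees sentences drawn from an arbitrary distribution, together with their images under an unknown homomorphism of free monoids, and must translate the next sentence. The source alphabet is part of the input. Assuming that local pseudorandom generators of arbitrary polynomial stretch exist, we show that no polynomial-time observer can guarantee even an inverse polynomial probability of success, whatever form its hypothesis takes. This holds with two output letters and any two permitted lengths for the images of letters. We also reduce learning with errors to this problem in subexponential time, and prove an unconditional superpolynomial lower bound for statistical queries. All three results come from one fact: every Boolean function can be computed by concatenation alone, so that the resulting word depends only on the value of the function.

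---

## 1. INTRODUCTION

Let $G$ be a deterministic right linear grammar and $\Phi$ a finite alphabet, and write $\Lambda$ for the empty word. Following Thrift [17], a *syntactic translation* attaches a word of $\Phi^*$ to each arc of the wiring diagram of $G$. A sentence is translated by concatenating the words along its walk. Thrift proved that an observer who knows $G$ can discover the translation from finitely many sentences *of the observer's own choosing*. We ask what happens when the sentences are supplied by a random source.

The simplest grammar will suffice. It has the productions $S\to xS$ for $x\in\Sigma$, and one end-marker production, which is translated to $\Lambda$. Its translations are the homomorphisms $h:\Sigma^*\to\Phi^*$, and $|\Sigma|$ chosen sentences determine $h$.

**Definition.** For a nonempty set $\mathcal L$ of nonnegative integers, $H(\Phi,\mathcal L)$ is the class of homomorphisms into $\Phi^*$ under which every letter has an image with length in $\mathcal L$. A *problem of size $N$* consists of a member $h$ of this class with source alphabet $\{1,\dots,N\}$, and a distribution $\mu$ on sentences $u$ with $|u|\le N$ and $|h(u)|\le N$.

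**Definition.** A *predictor* is a randomized algorithm that is given $N$ and may request independent examples $(u,h(u))$ with $u\sim\mu$. It then receives one more sentence $u\sim\mu$ and outputs a word. It *succeeds* if that word is $h(u)$.

- A class is *polynomially predictable* if some predictor, given also $\varepsilon>0$, succeeds on every problem with probability at least $1-\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$.
- A *weak predictor with exponent* $\kappa$, a positive integer, runs in time $N^\kappa$ and succeeds with probability at least $N^{-\kappa}$ on every problem of sufficiently large size $N$.

This is the prediction model of Pitt and Warmuth [15], with words as labels. Any PAC learner whose hypotheses can be evaluated in polynomial time gives a predictor. Its hypotheses need not be homomorphisms or transducers.

Our results are the following.

1. The class $H(\Phi,\mathcal L)$ is polynomially predictable if $|\Phi|=1$ or $|\mathcal L|=1$. Under the local generator assumption of Daniely and Vardi [4], in every other case it does not even have a weak predictor (Theorem 2).
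2. In those other cases, a weak predictor would solve learning with errors in dimension $m$, with modulus about $m^4$ and noise rate $m^{-3}$, in time $2^{O(\sqrt m\log m)}$ (Theorem 3).
3. In the same cases, and with no assumption, learning by statistical queries requires $N^{\Omega(\log N/\log\log N)}$ queries or a correspondingly small tolerance (Theorem 4).

Subsequential translations can be identified in polynomial time from a sample that contains a prescribed characteristic set [14]. There are faster methods for strictly local functions [3] and for a known wiring diagram [8], and both of these classes include the homomorphisms. Under its assumption, Theorem 2 shows that such guarantees cannot be extended to arbitrary distributions.

The closest negative results concern consistency. Deciding whether some homomorphism fits given examples is NP-complete (Ehrenfeucht and Rozenberg [5]). Jansche [7] proved this for $\mathcal L=\{0,1\}$, and Mayer, Hamza and Kunčak [13] proved a version for trees. These results obstruct only a learner that must return a homomorphism. For instance, with $|\Phi|=1$ and $\mathcal L=\{0,1\}$, consistency includes one-in-three satisfiability, while prediction is Gaussian elimination. Hardness for unrestricted hypotheses is known when the automaton itself is hidden (Kearns and Valiant [10]). We know of no earlier result of that kind for a known wiring diagram.

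The difficulty is that the observer sees the whole translation. A cryptographic reduction must reveal the result of a computation and conceal its intermediate values, but in a free monoid nothing that has been written can be cancelled. Section 2 overcomes this.

## 2. WORD PROGRAMS

In this section $\Phi=\{a,b\}$, and the inputs $z_1,\dots,z_k$ range over $\{0,\dots,D\}$.

**Definition.** An *instruction* is a pair $(i,\pi)$ with $1\le i\le k$ and $\pi:\{0,\dots,D\}\to\Phi^*$. Its value is $\pi(z_i)$, and its *width* is $\max_z|\pi(z)|$. A *program* is a finite sequence of instructions. Its value is the concatenation of their values, and its *size* is the sum of their widths. A constant word counts as an instruction. Instructions of width zero are discarded.

**Definition.** For an integer $t\ge0$, a program is *$t$-even* if every instruction satisfies
$$t\,\max_z|\pi(z)|\ \le\ (t+1)\min_z|\pi(z)|.$$
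For $t=0$ this is no restriction.

These are the programs of Barrington [1], taken over a free monoid. Over a finite nonabelian simple group, programs compute every Boolean function [12, 1]. The proof there uses commutators, which are unavailable here.

For example, let $k=2$, $D=1$, $A=ba$ and $B=ab$, and consider
$$A^{2-2z_1}\cdot A^{z_2}\,(a^{1-z_1}ba^{z_1})\,A^{1-z_2}\cdot A^{1-z_2}\,(a^{z_1}ba^{1-z_1})\,A^{z_2}\cdot A^{2z_1}.$$
Its four parts take the following values.

| $z_1$ | $z_2$ | parts | value |
|---|---|---|---|
| 0 | 0 | $AA\cdot BA\cdot AA\cdot\Lambda$ | $A^2BA^3$ |
| 0 | 1 | $AA\cdot AB\cdot AA\cdot\Lambda$ | $A^3BA^2$ |
| 1 | 0 | $\Lambda\cdot AA\cdot AB\cdot AA$ | $A^3BA^2$ |
| 1 | 1 | $\Lambda\cdot AA\cdot BA\cdot AA$ | $A^2BA^3$ |

The value records $z_1+z_2 \bmod 2$ and nothing else. Exactly one of the two middle parts writes a $B$, and the outer parts move that middle part to a fixed place. The value therefore does not show which one it was. This device can be iterated.

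**THEOREM 1.** *Let $k,D\ge1$ and $t\ge0$, and put*
$$c=2t+2,\qquad R=(2kc^2D)^k .$$
*There are distinct words $A,B\in\{a,b\}^*$ of equal length, depending only on $k,D,t$, with the following property. For every $F:\{0,\dots,kD\}\to\{0,1\}$ there is a $t$-even program of size at most $R$ whose value is*
$$A\ \text{ if }F(z_1+\dots+z_k)=0,\qquad B\ \text{ if }F(z_1+\dots+z_k)=1 .$$
*The words and the program can be constructed in time polynomial in $R$.*

**Remark.** Every Boolean function of bits $y_1,\dots,y_k$ is covered, by taking $z_i=2^{i-1}y_i$.

**Proof.** By induction on $j=0,\dots,k$ we construct distinct words $A_j,B_j$ of equal length. For each $F:\{0,\dots,jD\}\to\{0,1\}$ we also construct a $t$-even program $\Pi_j[F]$ of size at most $R_j=(2kc^2D)^j$. Its value is to be $A_j$ or $B_j$ according as $F(z_1+\dots+z_j)$ is $0$ or $1$.

Put $A_0=a$ and $B_0=b$. The program $\Pi_0[F]$ is the appropriate constant.

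Suppose level $j<k$ has been constructed, and abbreviate $A_j,B_j$ to $A,B$. For $0\le e\le jD$, let $\chi_e$ be the indicator function of $\{e\}$. Given $F:\{0,\dots,(j+1)D\}\to\{0,1\}$, define the *cells*
$$C_e=A^{\,t+F(e+z_{j+1})}\ \ \Pi_j[\chi_e]\ \ A^{\,t+1-F(e+z_{j+1})},$$
and put
$$\Pi_{j+1}[F]=\Big(\prod_{i=1}^jA^{\,c(tD+D-z_i)}\Big)\ C_0\,C_1\cdots C_{jD}\ \Big(\prod_{i=1}^jA^{\,c(tD+z_i)}\Big).\tag{1}$$
We call the two products the *margins*. Each displayed power of $A$ depends on a single input, so it is one instruction. Its exponent lies in $[t,t+1]$ in a cell and in $[ctD,\,c(t+1)D]$ in a margin. Hence the program is $t$-even.

To evaluate (1), let $\sigma=z_1+\dots+z_j$ and $\beta=F(\sigma+z_{j+1})$. For $e\ne\sigma$ the program $\Pi_j[\chi_e]$ has value $A$, so $C_e$ has value $A^c$. The remaining cell $C_\sigma$ has value $A^{t+\beta}BA^{t+1-\beta}$. The number of copies of $A$ to the left of $C_\sigma$ is
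$$c(jtD+jD-\sigma)+c\sigma=cjD(t+1),$$
and the number to its right is
$$c(jD-\sigma)+c(jtD+\sigma)=cjD(t+1).$$
Neither number depends on the inputs. With $\rho=cjD(t+1)+t$, the value of (1) is therefore $A^{\rho+\beta}BA^{\rho+1-\beta}$. We set
$$A_{j+1}=A^{\rho}BA^{\rho+1},\qquad B_{j+1}=A^{\rho+1}BA^{\rho}.$$
These words have equal length and do not depend on $F$. They differ in block $\rho+1$, since $A\neq B$ and $|A|=|B|$.

It remains to bound the size. The value of a program is no longer than its size, so $|A|\le R_j$. The margins have total size $2jc(t+1)D|A|\le jc^2DR_j$. Each of the $jD+1$ cells has size at most $c|A|+R_j\le c^2R_j$. The total is at most
$$(2jD+1)c^2R_j\le 2kc^2DR_j=R_{j+1}.$$
The same estimate bounds the number of instructions before empty ones are discarded. Thus (1) can be written out in time polynomial in $R$. Taking $j=k$ proves the theorem. ∎

## 3. THE PASSIVE INDUCTION PROBLEM

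We use Assumption 2.1 of Daniely and Vardi [4], which concerns Goldreich's generator [6]. Let $P:\{0,1\}^k\to\{0,1\}$ be a predicate. Draw $n^s$ tuples $x=(x_1,\dots,x_k)$ of distinct elements of $\{1,\dots,n\}$, uniformly and independently. In the *planted* case, one uniform seed $y\in\{0,1\}^n$ is chosen and each tuple is labelled $P(y_{x_1},\dots,y_{x_k})$. In the *random* case, the labels are independent uniform bits.

**Assumption (L).** For every constant $s>1$ there are a constant $k$ and a predicate $P$ for which no probabilistic polynomial-time algorithm distinguishes the two cases with advantage greater than $1/3$.

**THEOREM 2.** *Fix a nonempty finite alphabet $\Phi$ and a nonempty set $\mathcal L$ of lengths.*

*(a) If $|\Phi|=1$ or $|\mathcal L|=1$, then $H(\Phi,\mathcal L)$ is polynomially predictable.*

*(b) Assume (L). If $|\Phi|\ge2$ and $|\mathcal L|\ge2$, then $H(\Phi,\mathcal L)$ has no weak predictor.*

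**Remark.** Part (b) covers the homomorphisms that send every letter to $a$, $b$ or $\Lambda$. It also covers nonerasing homomorphisms with image lengths $1$ and $2$, or $100$ and $101$. The distribution that defeats a given exponent is easy to sample and does not depend on $h$.

We first prove two lemmas, neither of which uses (L). For the rest of the paper, fix integers $0\le p<q$ and write $H_{p,q}=H(\{a,b\},\{p,q\})$. The number $R$ will be that of Theorem 1 with $t=p$.

**Definition.** Fix $k,D,n$ and $F:\{0,\dots,kD\}\to\{0,1\}$. A *key* is a table
$$T:\{1,\dots,k\}\times\{1,\dots,n\}\to\{0,\dots,D\}.$$
Its *lookup function* is defined on *points* $x\in\{1,\dots,n\}^k$ by
$$g_T(x)=F\big(T(1,x_1)+\dots+T(k,x_k)\big).$$

**LEMMA 1.** *Given $k,D,n,F$, there are an alphabet $\Sigma$, a sentence $u(x)\in\Sigma^*$ for each point $x$, and distinct words $W_0,W_1$ of equal length, with the following property. For every key $T$ there is a homomorphism $h_T\in H_{p,q}$ such that*
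$$h_T(u(x))=W_{g_T(x)}\qquad\text{for all }x.\tag{2}$$
*Moreover $|\Sigma|\le qnR$, $|u(x)|\le qR$ and $|W_0|\le q^2R$. The words $u(x),W_0,W_1$ are computable, without the key, in time polynomial in $nR$.*

**Proof.** Take the $p$-even program for $F$ given by Theorem 1. Let its instructions be $(i_\nu,\pi_\nu)$, with widths $w_\nu$. Let $\psi$ be the homomorphism that repeats each letter $q(q-p)$ times, and put $W_0=\psi(A)$ and $W_1=\psi(B)$.

Put $\lambda_\nu=(q-p)w_\nu$. We claim that every word $\psi(\pi_\nu(z))$ can be cut into exactly $\lambda_\nu$ factors, each of length $p$ or $q$. Let $\ell=|\pi_\nu(z)|$ and $d=q(w_\nu-\ell)$. Evenness gives $pw_\nu\le(p+1)\ell\le q\ell$, so $0\le d\le\lambda_\nu$. Now $d$ factors of length $p$ and $\lambda_\nu-d$ factors of length $q$ have total length
$$q\lambda_\nu-(q-p)d=q(q-p)\ell,$$
which proves the claim. Fix one such factorization for each $\nu$ and $z$.

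The letters of $\Sigma$ are the triples $(\nu,j,\xi)$ with $1\le j\le\lambda_\nu$ and $1\le\xi\le n$. Put
$$u(x)=\prod_\nu\ \prod_{j=1}^{\lambda_\nu}\ (\nu,j,x_{i_\nu}).$$
Let $h_T$ send $(\nu,j,\xi)$ to the $j$th factor of $\psi\big(\pi_\nu(T(i_\nu,\xi))\big)$. Then $h_T(u(x))$ is the image under $\psi$ of the value of the program at $z_i=T(i,x_i)$. This is (2). The bounds follow from $\sum_\nu w_\nu\le R$. ∎

By (2), anyone who holds a point and its label can write down a sentence and its entire translation without knowing the key. This lets us turn a predictor into a distinguisher, in the manner of [10, 4].

**LEMMA 2.** *Suppose $H_{p,q}$ has a weak predictor with exponent $\kappa$. Let $k,D,n,F$ and $r\ge1$ be given, and let $N\ge rq^2nR$ be sufficiently large. There is a test that draws at most $6rN^{2\kappa}$ independent labelled points $(x,\beta)$ from a given distribution, runs in time polynomial in $N$, and has these properties.*

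*(i) If there is a key $T$ such that $\beta=g_T(x)$ always holds, the test accepts with probability at least $0.9$.*

*(ii) For any distribution, the test accepts with probability at most $3N^\kappa\gamma$. Here $\gamma$ is the largest probability with which a function of $r$ independently drawn points can guess all their labels.*

**Proof.** From $r$ labelled points $(x^1,\beta_1),\dots,(x^r,\beta_r)$, form the pair
$$\big(u(x^1)\cdots u(x^r),\ \ W_{\beta_1}\cdots W_{\beta_r}\big).\tag{3}$$
A *trial* runs the predictor for at most $N^\kappa$ steps and answers each request with a fresh pair (3). The sentence to be translated is the first component of one more fresh pair. The trial succeeds if the predictor outputs the second component. The test performs $3N^\kappa$ independent trials and accepts if any of them succeeds. It uses at most $3N^\kappa(N^\kappa+1)r\le 6rN^{2\kappa}$ points.

In case (i), the pairs (3) are independent examples of $h_T$, by (2). Both components have length at most $N$. After $\Sigma$ is padded with unused letters, we have a problem of size $N$. The test therefore rejects with probability at most $(1-N^{-\kappa})^{3N^\kappa}\le e^{-3}<0.1$.

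For (ii), the second component of (3) determines $\beta_1,\dots,\beta_r$, because $W_0$ and $W_1$ are distinct and have equal length. The predictor's examples and coins are independent of the last pair. Each trial thus succeeds with probability at most $\gamma$, and the union bound applies. ∎

**Proof of Theorem 2.** (a) Request $M=\lceil N/\varepsilon\rceil$ examples. These and the new sentence are $M+1$ independent draws from $\mu$.

If $|\mathcal L|=1$, an example reveals the image of every letter occurring in it. The predictor can fail only if the new sentence contains a letter found in none of the other $M$. At most $N$ of the $M+1$ sentences can have this property. By symmetry, the failure probability is at most $N/(M+1)\le\varepsilon$.

If $|\Phi|=1$, then $h(u)$ is determined by its length, which is a linear function of the vector of letter counts of $u$. Gaussian elimination finds this length whenever the new vector lies in the rational span of the other $M$. The vectors that lie outside the span of all the others are linearly independent, so there are at most $N$ of them. The same bound follows.

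(b) Choose $p<q$ in $\mathcal L$ and two letters $a,b$ of $\Phi$. A weak predictor for $H(\Phi,\mathcal L)$ is also one for $H_{p,q}$. Suppose there is one, with exponent $\kappa$. Put $s=6\kappa+2$, and let $k$ and $P$ be supplied by (L).

Take $D=2^{k-1}$. Define $F\big(\sum_i2^{i-1}\beta_i\big)=P(\beta_1,\dots,\beta_k)$ for all bits $\beta_1,\dots,\beta_k$, and let $F$ vanish elsewhere. For a seed $y$, the key $T(i,\xi)=2^{i-1}y_\xi$ satisfies
$$g_T(x)=P(y_{x_1},\dots,y_{x_k}).$$
Here $R$ is a constant. For large $n$ we may therefore apply Lemma 2 with $r=n$ and $N=n^3$. The test needs at most $6n^{6\kappa+1}\le n^s$ labelled tuples and runs in time polynomial in $n$.

In the planted case, property (i) applies for every seed, so the test accepts with probability at least $0.9$. In the random case $\gamma=2^{-n}$, so it accepts with probability at most $3n^{3\kappa}2^{-n}$. The advantage exceeds $1/3$ for all large $n$, contrary to (L). ∎

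**Remark.** The large source alphabet can be exchanged for a known wiring diagram with two terminals. Code the $N$ letters and the end marker by binary words of equal length. Take the tree of these words as the diagram, with the last arc of each letter returning to $S$. Put the image of the letter on that arc and $\Lambda$ on all other arcs. The grammar has $O(N)$ variables. Thus, under (L), weak prediction is also impossible for known deterministic grammars with two terminals, two output letters, and at most one output letter per arc.

## 4. TWO FURTHER LOWER BOUNDS

Assumption (L) concerns random instances of one particular problem. Lemma 1 also connects prediction with worst-case lattice problems, through Regev's cryptosystem [16]. Lattice cryptosystems were used to prove hardness of learning by Klivans and Sherstov [11].

**Definition.** Let $Q$ be a prime with $m^4\le Q\le2m^4$, and let $\alpha=m^{-3}$. The problem $\mathrm{LWE}_m$ is to distinguish two distributions on lists of $m^2$ vectors $v_j\in\mathbb Z_Q^{m+1}$. In the *random* case the vectors are independent and uniform. In the *planted* case
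$$v_j=(a_j,\ \langle a_j,y\rangle+e_j),$$
where $y\in\mathbb Z_Q^m$ is secret and the $a_j$ are independent and uniform. The errors $e_j$ are independent normal variables with mean $0$ and standard deviation $\alpha Q/\sqrt{2\pi}$, rounded to the nearest integer.

**THEOREM 3.** *If $H_{p,q}$ has a weak predictor, there is a randomized algorithm for $\mathrm{LWE}_m$ with running time $2^{O(\sqrt m\log m)}$. It accepts the planted case with probability at least $0.9-o(1)$, for every secret, and accepts the random case with probability $o(1)$.*

**Remark.** For a polynomially bounded prime $Q$ with $\alpha Q>2\sqrt m$, Regev [16, Theorem 1.1 and Section 4] gives a polynomial-time quantum reduction from worst-case GapSVP and SIVP in dimension $m$, with approximation factor $\tilde O(m/\alpha)$, to this distinguishing problem. A weak predictor would thus give quantum algorithms for both lattice problems, with factor $\tilde O(m^4)$, in time $2^{O(\sqrt m\log m)}$.

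**Proof.** Given the list, we generate labelled points by Regev's encryption. Choose a uniform bit $\beta$ and a uniform subset $J\subseteq\{1,\dots,m^2\}$, and form
$$v=\sum_{j\in J}v_j+\big(0,\dots,0,\beta\lfloor Q/2\rfloor\big).$$
Let $k=\lceil\sqrt{m+1}\,\rceil$. Pad $v$ with zeros and cut it into $k$ blocks $x_1,\dots,x_k\in\mathbb Z_Q^k$. With $n=Q^k$, these blocks form a point $x$, which we label $\beta$.

Put $D=Q-1$. Let $F(\sigma)=0$ if $\sigma$ is at distance less than $Q/4$ from a multiple of $Q$, and let $F(\sigma)=1$ otherwise. Run the test of Lemma 2 with $r=m$ and
$$N=mq^2nR=2^{O(\sqrt m\log m)}.$$
The running time is as stated.

*The planted case.* We have $\mathbb E|e_j|\le\alpha Q/\sqrt{2\pi}+\tfrac12\le\alpha Q$. By Markov's inequality, $\sum_j|e_j|<Q/5$ with probability at least $1-5/m$. Fix a list for which this holds. Pad $(-y,1)$ with zeros, cut it into blocks $y_1,\dots,y_k$, and define
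$$T(i,\xi)=\langle\xi,y_i\rangle\bmod Q .$$
For every point that we generate,
$$\sum_iT(i,x_i)\equiv\sum_{j\in J}e_j+\beta\lfloor Q/2\rfloor\pmod Q .$$
The distance of the right side from the multiples of $Q$ is less than $Q/5$ if $\beta=0$. It is greater than $\lfloor Q/2\rfloor-Q/5\ge Q/4$ if $\beta=1$. Hence $g_T(x)=\beta$ always, and Lemma 2(i) applies.

*The random case.* We use the standard leftover hash calculation. For a fixed list, let $\omega$ be the distribution of $\sum_{j\in J}v_j$, and let $\Delta$ be its total variation distance from uniform. Over the choice of the list, two distinct subsets have equal sums with probability $Q^{-(m+1)}$. Therefore
$$\mathbb E\sum_v\big(\omega(v)-Q^{-(m+1)}\big)^2=\mathbb E\sum_v\omega(v)^2-Q^{-(m+1)}\le2^{-m^2}.$$
By the Cauchy–Schwarz inequality, for large $m$,
$$\mathbb E\Delta\le\tfrac12\big(Q^{m+1}2^{-m^2}\big)^{1/2}\le2^{-m}.$$
Conditional on the list and on any values of their labels, $m$ generated vectors are jointly within distance $m\Delta$ of uniform. So $\gamma\le2^{-m}+m\Delta$. Averaging Lemma 2(ii) over the list bounds the acceptance probability by $3N^\kappa(m+1)2^{-m}=o(1)$. ∎

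For observers that use the examples only through averages, no assumption is needed.

**Definition** (Kearns [9]). A *statistical query* is a function $\varphi:\Sigma^*\times\Phi^*\to[-1,1]$. An answer with *tolerance* $\tau$ is any number within $\tau$ of $\mathbb E_{u\sim\mu}\,\varphi(u,h(u))$. A statistical query algorithm receives such answers in place of examples, and outputs an arbitrary function $\Sigma^*\to\Phi^*$. Its running time is unrestricted.

**THEOREM 4.** *There is a constant $\delta>0$ such that, for every sufficiently large $N$, some distribution $\mu$ has the following property. Put*
$$K=\big\lfloor N^{\delta\log N/\log\log N}\big\rfloor .$$
*For every randomized algorithm making fewer than $K$ statistical queries, there are a problem $(h,\mu)$ of size $N$ with $h\in H_{p,q}$, and answers of tolerance $1/K$, that defeat it: with probability at least $1-1/K$, its output agrees with $h$ on a set of $\mu$-measure at most $1/2+1/K$.*

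**Proof.** Lemma 1 lets us apply the orthogonality argument for parities [9, 2]. Put
$$d=\lfloor\tfrac13\log_2N\rfloor,\qquad k=\lfloor d/\log_2d\rfloor,\qquad n=2^d,\qquad D=1,$$
and let $F$ be parity. For large $N$ we have $2kc^2\le d$, so $R\le d^k\le2^d$. The three bounds in Lemma 1 are then at most $N$. Choose $\delta$ so that $K^4\le2^{dk}$ for large $N$.

Identify $\{1,\dots,n\}$ with $\mathbb F_2^d$, and let $\mu$ be the distribution of $u(x)$ for uniform $x\in\mathbb F_2^{dk}$. For $\theta=(\theta_1,\dots,\theta_k)\in\mathbb F_2^{dk}$, use the key $T(i,\xi)=\langle\theta_i,\xi\rangle\in\{0,1\}$. Its homomorphism $h_\theta$ satisfies $h_\theta(u(x))=W_{\langle\theta,x\rangle}$.

For a query $\varphi$, put
$$\varphi^\pm(x)=\tfrac12\big(\varphi(u(x),W_0)\pm\varphi(u(x),W_1)\big).$$
The exact answer for $h_\theta$ is
$$\mathbb E\,\varphi^+(x)+\mathbb E\,(-1)^{\langle\theta,x\rangle}\varphi^-(x).$$
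Say that $\varphi$ *exposes* $\theta$ if the second term exceeds $1/K$ in absolute value. By Parseval's identity, a query exposes at most $K^2$ values of $\theta$. We answer $\mathbb E\varphi^+$ when $\theta$ is not exposed, and answer exactly otherwise.

Fix the algorithm's coins and run it with the answers $\mathbb E\varphi^+$. Let $f$ be its output, and append one more query, the indicator of $f(u)=w$. For this last query $\mathbb E\varphi^+\le1/2$, since $W_0\ne W_1$. Altogether the queries expose at most $K^3\le2^{dk}/K$ values of $\theta$. For every other $\theta$, this is the run that actually occurs, and $f$ agrees with $h_\theta$ on measure at most $1/2+1/K$. Averaging over the coins and over $\theta$ gives one $\theta$ with the required property. ∎

We do not prove a matching upper bound on the time needed for prediction. The homomorphisms constructed here are also far from injective, and we do not know whether injective homomorphisms are polynomially predictable.

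## REFERENCES

[1] Barrington, D. A. (1989). "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. System Sci.* 38, 150–164.

[2] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *Proc. STOC*.

[3] Chandlee, J., Eyraud, R. and Heinz, J. (2014). "Learning strictly local subsequential functions," *Trans. Assoc. Comput. Linguistics* 2.

[4] Daniely, A. and Vardi, G. (2021). "From local pseudorandom generators to hardness of learning," *Proc. COLT*; arXiv:2101.08303.

[5] Ehrenfeucht, A. and Rozenberg, G. (1979). "Finding a homomorphism between two words is NP-complete," *Inform. Process. Lett.* 9, 86–88.

[6] Goldreich, O. (2000). "Candidate one-way functions based on expander graphs," ECCC Report TR00-090.

[7] Jansche, M. (2004). "Learning local transductions is hard," *J. Logic, Language and Information* 13. See also *Inference of String Mappings for Language Technology*, dissertation, Ohio State University, 2003.

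[8] Jardine, A., Chandlee, J., Eyraud, R. and Heinz, J. (2014). "Very efficient learning of structured classes of subsequential functions from positive data," *Proc. ICGI*.

[9] Kearns, M. (1998). "Efficient noise-tolerant learning from statistical queries," *J. ACM* 45, 983–1006.

[10] Kearns, M. and Valiant, L. (1994). "Cryptographic limitations on learning Boolean formulae and finite automata," *J. ACM* 41, 67–95.

[11] Klivans, A. and Sherstov, A. (2009). "Cryptographic hardness for learning intersections of halfspaces," *J. Comput. System Sci.* 75, 2–12.

[12] Maurer, W. D. and Rhodes, J. L. (1965). "A property of finite simple non-abelian groups," *Proc. Amer. Math. Soc.* 16, 552–554.

[13] Mayer, M., Hamza, J. and Kunčak, V. (2017). "Proactive synthesis of recursive tree-to-string functions from examples," *Proc. ECOOP*; arXiv:1701.04288.

[14] Oncina, J., García, P. and Vidal, E. (1993). "Learning subsequential transducers for pattern recognition interpretation tasks," *IEEE Trans. Pattern Anal. Mach. Intell.* 15, 448–458.

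[15] Pitt, L. and Warmuth, M. (1990). "Prediction-preserving reducibility," *J. Comput. System Sci.* 41, 430–467.

[16] Regev, O. (2009). "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM* 56; arXiv:2401.03703.

[17] Thrift, P. R. (1980). "An Induction Theorem for Discovering Syntactic Translations," Tech. Rep. 160, Series 2, Department of Statistics, Princeton University.
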